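# Spurious Subgroups and the Number of Responses in Rank-Constrained Concave Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave pairwise fusion finds latent subgroups in a regression without being told how many there are. We ask whether it can report more subgroups than exist, and show that the answer depends on the number of responses. Consider the rank-constrained estimator with $q$ responses, $K$ true subgroups and spherical normal errors. If $q\le K$, its global minimizer can have arbitrarily many subgroups that each contain a positive fraction of the sample. If $q\ge K+C_0$ for an absolute constant $C_0$, it has at most $K$ such subgroups, simultaneously for all values of the tuning parameter. No condition on the separation or the proportions of the subgroups is needed. If also $q\ge 3r+5$, where $r$ is the fitted rank, then with probability tending to one every other fitted subgroup has at most $r+1$ members. The guarantee extends to correlated errors with subgroup-specific covariances, and it gives an estimator of $K$ that needs no information criterion.

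**Keywords:** Heterogeneity; Log-concavity; Multi-response; Number of subgroups; Penalized fusion; Reduced-rank regression

## 1. Introduction

A subgroup reported by a statistical analysis is usually given a substantive reading, as a disease subtype or a market segment. It therefore matters whether a method can report subgroups that do not exist. Many clustering methods will do so if asked: $k$-means, for example, cuts a single normal population into $k$ pieces.

Ma and Huang (2017) avoided fixing the number of subgroups by giving each subject an intercept and applying SCAD (Fan and Li, 2001) or MCP (Zhang, 2010) to all pairwise differences. Wu, Zhang, Li and Zheng (2025) extended this approach to multivariate responses with a low-rank coefficient matrix. Both papers show that, for suitable tuning parameters $\lambda$, the estimator that knows the subgroups is a local minimizer. This does not say what the global minimizer reports, or what happens at other values of $\lambda$.

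More is known for related criteria. Radchenko and Mukherjee (2017) proved that univariate $L_1$ fusion makes no large split of a unimodal population, and proposed counting only the large merges along the path. Dunlap and Mourrat (2024) characterized the population clusters of multivariate convex fusion. Rajkowski (2019) found the population criterion behind the maximum a posteriori partition of a Dirichlet process mixture, and showed that a small variance parameter produces arbitrarily many clusters. Manole and Khalili (2021) estimate the order of a mixture by fusion, using a parametric likelihood and a suitably tuned penalty. We know of no bound on the number of subgroups along the whole path of concave fusion. Counting modes would not give such a bound, since a spherical normal mixture can have more modes than components (Edelsbrunner, Fasy and Rote, 2013).

Our contributions are threefold. First, for any number of responses and strongly log-concave errors of scale $\sigma$, at most $K$ non-negligible fitted subgroups have more than a constant times $\sigma^2/\lambda^2$ members. Second, for normal errors with enough responses, all but $K$ fitted subgroups have bounded size along the entire path, with a bound determined by the rank and not by the number of covariates. Third, the number of spherical responses needed to exclude large spurious subgroups is $K$, up to an additive absolute constant.

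Section 2 describes the model and a population version of the criterion. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendices.

## 2. Rank-constrained fusion and its population criterion

### 2.1 Model setting

We observe independent and identically distributed pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R^q$ with
$$y_i=a_i^*+B^{*\top}x_i+\epsilon_i,\qquad i=1,\dots,n.$$
Subject $i$ belongs to subgroup $j\in\{1,\dots,K\}$ with probability $w_j>0$. In that case $a_i^*=m_j$, and $e_i=a_i^*+\epsilon_i$ has a law $\mu_j$ with a density, mean $m_j$ and finite covariance $\Sigma_j$. Put $\mu=\sum_jw_j\mu_j$ and $w=\min_jw_j$. We assume that $x_i$ has a density and is independent of $e_i$. The model is fixed as $n\to\infty$, and $|\cdot|$ is the Euclidean norm.

### 2.2 The estimator

Fix $r\ge\operatorname{rank}(B^*)$. The estimator of Wu et al. (2025) minimizes
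$$Q_n(A,B)=\frac12\sum_i|y_i-B^\top x_i-a_i|^2+\sum_{i<i'}p_\lambda(|a_i-a_{i'}|)\quad\text{subject to }\operatorname{rank}(B)\le r,\tag{1}$$
where $p_\lambda$ is MCP or SCAD with a fixed shape parameter $\gamma$. Both penalties are concave and continuously differentiable on $(0,\infty)$. They satisfy $0\le p_\lambda'\le\lambda$, and $p'_\lambda\ge\lambda/2$ on $(0,\lambda/2]$. Beyond $\gamma\lambda$ they equal $\kappa\lambda^2$, where $\kappa=\gamma/2$ for MCP and $\kappa=(\gamma+1)/2$ for SCAD. In both cases $2\kappa>1$.

A *fit* is a global minimizer of (1) for some $\lambda>0$; fits exist by Lemma 3. Subjects with equal fitted intercepts form a *fitted subgroup*. Let $\hat n_1\ge\hat n_2\ge\cdots$ be the sizes of the fitted subgroups, padded with zeros. Two subjects are *neighbors* if $|a_i-a_{i'}|<\gamma\lambda$, and $N_i$ is the number of neighbors of $i$, including $i$. We write
$$t_n=n\kappa\lambda^2 .$$

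### 2.3 The population criterion

Fusing $N$ subjects saves about $\kappa\lambda^2N^2/2$ in penalty and costs half their within-group sum of squares. Giving each subject mass $\kappa\lambda^2$ suggests the following definition.

**Definition 1.** Let $\nu$ be a finite measure on $\mathbb R^q$ with a density. A *configuration* is an at most countable, possibly empty, family of nonzero measures $\nu_k$ with $\sum_k\nu_k\le\nu$. These measures are its *clusters*. Cluster $k$ has mass $\pi_k$, mean $c_k$ and scatter $W_k=\int|z-c_k|^2\,d\nu_k<\infty$. The *value* of the configuration is $\sum_k(\pi_k^2-W_k)$. It is *optimal* if it attains the supremum $G(\nu)$ of all values.

### 2.4 Convergence to the population criterion

The next result plays the role that the theorem of Pollard (1981) plays for $k$-means.

**Proposition 1.** *Almost surely, the following hold for every sequence of fits with $n\to\infty$ and $t_n\to t\in[0,\infty]$.*

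*(i) If $t=0$, then $\max_iN_i=o(n)$.*

*(ii) If $0<t<\infty$, there is a subsequence along which $\hat n_k/n\to\pi_k/t$ for all $k$. Here $\pi_1\ge\pi_2\ge\cdots$ are the masses of an optimal configuration for $t\mu$, padded with zeros. Any subjects $i_n$ with $\liminf N_{i_n}/n>0$ belong, along a further subsequence, to fitted subgroups of size at least $\varepsilon n$ for some $\varepsilon>0$.*

*(iii) If $t=\infty$, then $n-\hat n_1=O(n/t_n)$. The fitted coefficient matrix and the intercept of the largest subgroup stay bounded.*

## 3. Theoretical properties

Let $\sigma_1(\Sigma)\ge\sigma_2(\Sigma)\ge\cdots$ denote the eigenvalues of $\Sigma$, and let $C_0$ be a sufficiently large absolute constant.

**Condition 1.** Each $\mu_j$ has density $e^{-V_j}$, where $V_j(z)-|z|^2/(2\sigma^2)$ is convex.

**Condition 2.** Each $\mu_j$ is $N(m_j,\Sigma_j)$, and with $\sigma^2=\max_j\sigma_1(\Sigma_j)$ one of the following holds:

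- (a) $\sum_{i>K}\sigma_i(\Sigma_j)\ge C_0\sigma^2$ for all $j$;
- (b) $\operatorname{tr}\Sigma_j\ge C_0\sigma^2\log(2/w)$ for all $j$;
- (c) $K=1$ and $\operatorname{tr}\Sigma_1\ge5\sigma^2$.

**Condition 3.** $q\ge r+3$ and $E|x_1|^{2q}<\infty$.

Condition 1 is strong log-concavity, and it follows from Condition 2. Both allow the error law to vary across subgroups, an extension raised by Wu et al. (2025). When all $\Sigma_j=\sigma^2I_q$, Condition 2(a) reads $q\ge K+C_0$. Condition 2(b) is weaker when there are many subgroups of comparable size, and 2(c) gives a small explicit constant for the homogeneous model. None of the conditions involves the distances between the $m_j$.

**Theorem 1.** *Assume Condition 1 and fix $\varepsilon>0$. There is an absolute constant $s_0$ such that almost surely, for all large $n$, every fit at every $\lambda>0$ satisfies*
$$\hat n_{K+1}\le\max\{\varepsilon n,\ s_0\sigma^2/\lambda^2\}.$$

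The constant does not depend on $q$, $K$ or the proportions. When $\lambda$ is of order $n^{-1/2}$, however, Theorem 1 still allows spurious subgroups of size proportional to $n$. Additional responses remove them.

**Theorem 2.** *Under Condition 2, $\sup\hat n_{K+1}/n\to0$ almost surely, where the supremum is over all $\lambda>0$ and all fits. If Condition 3 also holds, then*
$$\Pr\big(\sup\hat n_{K+1}\le M\big)\to1,\qquad M=\left\lfloor\frac{(r+1)(q-r)}{q-r-2}\right\rfloor .$$

We always have $M\le3(r+1)$, and $M=r+1$ when $q\ge3r+5$. Because the statement is uniform in $\lambda$, it covers every data-driven tuning rule. The next result shows that the dependence on $K$ in Condition 2(a) is needed.

**Theorem 3.** *Let $1\le q\le K$ and $L\ge1$. There are proportions $w_j$, distinct intercepts $m_j$ and a number $t>0$ such that, for $\mu_j=N(m_j,I_q)$ and $\lambda=\{t/(\kappa n)\}^{1/2}$,*
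$$\liminf_{n\to\infty}\ \inf_{\text{fits}}\ \hat n_L/n>0\qquad\text{almost surely.}$$

Hence, for spherical normal errors, the number of responses that excludes large spurious subgroups in every $K$-subgroup model lies between $K+1$ and $K+C_0$. The reason is geometric. A heavy subgroup absorbs approximately a half-space of residuals. With $q-1$ heavy subgroups, what remains of a lighter one can be a thin tube, and the criterion cuts a tube into many pieces. If enough directions are left untouched, no tube can form.

Theorem 2 suggests counting only the large subgroups along the path, in the spirit of Radchenko and Mukherjee (2017). Choose a fit for each $\lambda$ and set
$$\widetilde K=\max_{\lambda>0}\#\{k:\hat n_k>M\}.$$

**Theorem 4.** *Under Conditions 2 and 3, $\Pr(\widetilde K\le K)\to1$. If also $\min_{j\ne j'}|m_j-m_{j'}|^2\ge100\max_j\operatorname{tr}\Sigma_j/w$, then $\Pr(\widetilde K=K)\to1$.*

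The separation in Theorem 4 does not grow with $n$. Thus $K$ is recovered although individual memberships cannot all be.

## 4. Discussion

With enough responses, a poor choice of $\lambda$ can merge true subgroups or break them into small fragments, but it cannot produce more than $K$ sizable ones. This protection is absent for a single response.

The results have several limits. They concern the global minimizers that define the estimator, which an ADMM algorithm need not find. They are asymptotic in $n$, and they assume that membership is independent of the covariates. The proof gives $s_0=500^2$ and a still larger $C_0$, so only Condition 2(c) is numerically useful as stated. The examples in Theorem 3 have very unequal proportions when $K\ge2$. We do not know whether $q\ge K+1$ suffices for spherical errors, or whether the logarithm in Condition 2(b) is of the right order.

## Appendix A: Proofs of Theorems 1–4

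For an optimal configuration, write
$$s_k=2\pi_k,\quad g_k(z)=s_k-|z-c_k|^2,\quad u=\sup_k(g_k)_+,\quad \phi_k=(g_k)_+/s_k,\quad S_k=\{g_k=u\},$$
with $u=0$ if the configuration is empty. Lemma 1 collects the properties of these objects. Replacing $z$ by $z/\sigma$ and $\nu$ by $\nu/\sigma^2$ preserves optimality, so we take $\sigma=1$ in the population arguments for Theorems 1 and 2. Put $s_0=500^2$. Call a cluster *wide* if $s_k\ge s_0$, and *narrow* otherwise.

A probability density $e^{-V}$ with $V-|z|^2/2$ convex has covariance at most $I$ (Brascamp and Lieb, 1976). Linear tilting preserves this class, so $\log Ee^{\langle v,z-Ez\rangle}\le|v|^2/2$. By Jensen's inequality, a set $S$ with conditional mean $b$ satisfies
$$\Pr(S)\le\exp(-|b-Ez|^2/2).\tag{A.1}$$

**Proof of Theorem 1.** We first show that an optimal configuration for $\nu=t\mu$ has at most $K$ wide clusters. Write $\nu^j=tw_j\mu_j$. The plan is to attach at most one marker point to each component and to charge every wide cluster to markers lying deep inside its ball.

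*Step 1: tilted components.* For $h\ge4$ and $c\in\mathbb R^q$, let $Z_j(h,c)$ and $\xi_j(h,c)$ be the mass and the mean of the measure
$$\exp\{-(|z-c|^2+u(z))/h\}\,\nu^j(dz).$$
The function $|z-c|^2+u(z)$ is the supremum of $|z-c|^2$ and affine functions, so it is convex. The covariance bound and (A.1) therefore apply to the normalized measure.

The Jacobian of $c\mapsto\xi_j(h,c)$ is $2/h$ times its covariance. This map is thus $(2/h)$-Lipschitz and has a unique fixed point $\xi_j(h)$. Lemma 1(d) gives
$$\sum_jZ_j(h,c)=\int e^{-(|z-c|^2+u)/h}\,d\nu\le\int_0^\infty\frac xh\,e^{-x/h}\,dx=h.\tag{A.2}$$
The bound on the integral holds for all $h>0$.

*Step 2: the pieces of a wide cluster.* Fix a wide cluster $k$ and write $c=c_k$, $s=s_k$. Let its piece $\nu^j|_{S_k}$ have mass $\alpha_j\pi_k$ and mean $b_j$, ignoring empty pieces. On $S_k$ we have $|z-c|^2+u=s$, so the tilt is constant there. For $h\ge s$, (A.1) and (A.2) give
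$$\sum_j\alpha_j\exp\{|b_j-\xi_j(h,c)|^2/2\}\le2eh/s .$$

Multiply by $(s/h)^2$ and sum over all powers of two $h\ge s$. The total is at most $4e$. By Markov's inequality at the threshold $80e$, there is a set of *good* indices $j$, with total share $\sum\alpha_j\ge19/20$, such that for all these $h$,
$$|b_j-\xi_j(h,c)|\le D_h:=\{11+4\log(h/s)\}^{1/2}.$$

Since $|b_j-c|\le\sqrt s$, the contraction property gives $|c-\xi_j(h)|\le2(\sqrt s+D_h)$. Hence, for good $j$,
$$|b_j-\xi_j(h)|\le D_h+(4/h)(\sqrt s+D_h)\le2D_h.\tag{A.3}$$

We claim that
$$\phi_k(b_j)>\tfrac23+\tfrac1{20}\text{ for some good }j,\quad\text{or}\quad\phi_k(b_j)>\tfrac13+\tfrac1{20}\text{ for two good }j.\tag{A.4}$$
Suppose not. Let $\alpha$ be the share of the one good index that exceeds the second threshold, with $\alpha=0$ if there is none. Lemma 1(c) gives
$$\tfrac23\cdot\tfrac{19}{20}-\tfrac\alpha3-\tfrac1{20}\le\sum_j\alpha_j\{1-\phi_k(b_j)\}\le\tfrac12(1-\alpha^2).$$
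This says $1/12\le\alpha/3-\alpha^2/2$. The right side is at most $1/18$, which proves (A.4).

*Step 3: markers.* There are finitely many wide clusters. For each wide cluster $l$, let $h_l$ be the power of two in $[s_l,2s_l)$. Say that $l$ *claims* component $j$ if $\phi_l(\xi_j(h_l))>1/3$. If $j$ is claimed, its marker is $\xi_j^*=\xi_j(h)$, where $h$ is the largest $h_l$ among its claimants.

Let $j$ be good for $k$, with $\phi_k(b_j)>1/3+1/20$. The function $\phi_k$ is $(2/\sqrt s)$-Lipschitz, so it changes by less than $1/20$ over a distance of $12$. By (A.3), $|b_j-\xi_j(h_k)|\le8$. Thus $k$ claims $j$, and the marker is defined at a level $h\ge h_k$.

If $h>h_k$, then $h=h_l$ for a claimant $l\ne k$. Lemma 1(b) gives $|c-c_l|\ge\sqrt{s_l}$, and so
$$\sqrt h/8\le\big(1-\sqrt{2/3}\big)\sqrt{s_l}\le|c-\xi_j(h)|\le\sqrt s+2D_h .$$
As $s\ge s_0$, this forces $h/s\le100$ and $D_h\le6$. In either case $|b_j-\xi_j^*|\le12$. By (A.4), every wide cluster $k$ therefore has $\phi_k>2/3$ at one marker, or $\phi_k>1/3$ at the markers of two components.

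*Step 4: counting.* Let component $j$ pay $1$ to a wide cluster with $\phi_k(\xi_j^*)>2/3$, and $1/2$ to one with $1/3<\phi_k(\xi_j^*)\le2/3$. This rounding is borrowed from bin packing (Fekete and Schepers, 2001). By Lemma 1(e), each component pays at most $1$ in total. Each wide cluster receives at least $1$. Hence there are at most $K$ wide clusters.

*Step 5: the sample.* Work on the event of Proposition 1. Suppose the bound fails for infinitely many $n$, and pass to a subsequence with $t_n\to t$. Parts (i) and (iii) exclude $t=0$ and $t=\infty$. Part (ii) then gives an optimal configuration with
$$s_{K+1}=\lim2\kappa\lambda^2\hat n_{K+1}\ge s_0\sigma^2,$$
which contradicts Step 4. $\square$

**Proof of Theorem 2.** We show that every optimal configuration for $\nu=t\mu$ has at most $K$ clusters. The first assertion then follows from Proposition 1 as above. In cases (a) and (b) it suffices to exclude narrow clusters.

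Suppose a normal vector $z$ has covariance eigenvalues $\omega_i$, and its mean has coordinates $\beta_i$ in the eigenbasis. Then
$$Ee^{-\theta|z|^2}=\prod_i(1+2\theta\omega_i)^{-1/2}\exp\Big(-\sum_i\frac{\theta\beta_i^2}{1+2\theta\omega_i}\Big).\tag{A.5}$$
We also use $1+\theta\omega\ge(1+\theta)^\omega$ for $\theta\ge0$ and $0\le\omega\le1$.

*Case (a).* Let $k$ be a narrow cluster of largest mass. Write $s=s_k$ and translate so that $c_k=0$. Choose a $K$-dimensional subspace containing the means of the wide clusters. Write $z=z'+z''$, with $z'$ in this subspace and $z''$ orthogonal to it. The function
$$\ell=\max\big\{0,\ \max_{l\text{ wide}}(g_l(z)+|z|^2)\big\}$$
depends only on $z'$. Define
$$I(\theta)=\int\exp\{-(\ell+|z'|^2+\theta|z''|^2)/s\}\,d\nu .$$

Every narrow cluster has $g_l\le s$, so $|z|^2+u\le s+\ell+|z|^2$. By (A.2), $I(1)\le es$. On $S_k$ both $\ell$ and $|z|^2$ are at most $s$, so $I(2)\ge e^{-3}s/2$. Thus $I(1)/I(2)\le2e^4$.

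Given the component $j$ and $z'$, the vector $z''$ is normal, with precision matrix a compression of $\Sigma_j^{-1}$. By interlacing, its covariance eigenvalues satisfy $\sigma_{K+i}(\Sigma_j)\le\omega_i\le1$. The exponential factor in (A.5) is nonincreasing in $\theta$. Hence
$$\frac{I(1)}{I(2)}\ge\min_j\prod_i\Big(\frac{s+4\omega_i}{s+2\omega_i}\Big)^{1/2}\ge\min_j\exp\Big(\frac{\sum_i\omega_i}{s_0+4}\Big)\ge\exp\Big(\frac{C_0}{s_0+4}\Big).$$
This is a contradiction when $C_0\ge5(s_0+4)$.

*Case (b).* Here $C$ denotes absolute constants that do not depend on $C_0$. Let a narrow cluster have parameters $(c,s)$. Some $j$ satisfies $s/2\le t\mu_j(|z-c|^2\le s)$. Put $T=\operatorname{tr}\Sigma_j$ and $\delta=|m_j-c|$. Markov's inequality and (A.5) with $\theta=1/(2s)$ give
$$\mu_j(|z-c|^2\le s)\le e^{1/2}(1+1/s)^{-T/2}e^{-\delta^2/(2s+2)}\le e^{1/2}s\exp\Big(-\frac{T-2+\delta^2}{2s_0+2}\Big).$$
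For large $C_0$, it follows that $t$ is large and $T+\delta^2\le C\log t$.

The ball about $c$ of radius $\varrho=\delta+\sqrt{2T}$ has $\nu$-mass at least $tw/2$. Every other cluster has $s_l\le2t$ and $|c-c_l|\ge\sqrt{s_l}$, so $u\le s_0+2\varrho\sqrt{2t}$ on this ball. Lemma 1(d) yields $tw\le C\sqrt{t\log t}$, and hence $w\le t^{-1/4}$. Therefore $T\le C\log(1/w)$, which is a contradiction.

*Case (c).* Take $m_1=0$, $\Sigma=\Sigma_1$ and $T=\operatorname{tr}\Sigma\ge5$. A cluster with mass $\pi$ and mean $c$ has scatter at most $\pi^2$, since otherwise it could be deleted. Apply Jensen's inequality on the cluster to $\exp(c^\top\Sigma^{-1}z-\theta|z-c|^2/2)$. The $\mu$-integral of this function is $e^{c^\top\Sigma^{-1}c/2}\det(I+\theta\Sigma)^{-1/2}$, so
$$\log(t/\pi)\ge|c|^2/2+(T/2)\log(1+\theta)-\theta\pi/2 .$$

Take $y=\min(\pi,T)$ and $\theta=T/y-1$. Then
$$\log t\ge|c|^2/2+F(y),\qquad F(y)=\log y+\frac T2\log\frac Ty-\frac{T-y}2 .$$
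The minimum of $F$ is $F(T-2)=\log\Lambda$, where $\Lambda=(T/e)\{T/(T-2)\}^{T/2-1}\ge3T/4$. The minimum of $F(y)+y/2$ is $\log(2^{T/2-1}\Lambda)$.

Suppose there are at least two clusters, with cluster 1 the largest. Lemma 1(b) gives $|c_1|^2+|c_2|^2\ge\pi_1+\pi_2$. One of the two therefore has $|c|^2\ge\pi$, which implies $t\ge2^{3/2}\Lambda>2T$.

The single cluster $\nu$ has value $t^2-tT$, while the optimal value is at most $t\pi_1$. Hence
$$t-T\le\pi_1\le|c_1|^2+|c_2|^2\le4\log(t/\Lambda).$$
With $x=t/T>2$, this gives $5(x-1)\le4\log(4x/3)$, which is false.

*The bound $M$.* Let $\Omega_n$ be the event that the conclusion of Lemma 4 holds for all integers $L\le L_n$, where $L_n\to\infty$ so slowly that $\Pr(\Omega_n)\to1$. Work on the event of Proposition 1. It suffices to rule out an infinite sequence of $n$ on which $\Omega_n$ holds and some fit has $\hat n_{K+1}>M$. Assume there is one, with $t_n\to t$.

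Start from a member of the $(K+1)$th largest subgroup, whose size is $o(n)$. While possible, move to a neighbor that has more than twice as many neighbors. The process stops at a subject $i$ with $N=N_i>M$, all of whose neighbors have $N_{i'}\le2N$. By Lemma 3(a), the residuals of these $N$ subjects lie within
$$\varrho=\gamma\lambda+2\sqrt{t_nN/n}\le C\sqrt{t_nN/n}$$
of $a_i$. For fixed $\varepsilon>0$ and large $n$, Lemma 3(c) shows that a subgroup of size at least $\varepsilon n$ has no neighbors outside itself. So neither $i$ nor its neighbors belong to such a subgroup.

If $t<\infty$, Lemma 4 with $\tau=1$ gives $\liminf N/n>0$. This contradicts Proposition 1(i) or (ii).

If $t=\infty$, Proposition 1(iii) gives $N=O(n/t_n)$, so $\varrho=O(1)$. By Lemma 3(c), $a_i$ is at distance at least $\sqrt{t_n}/8$ from the intercept of the largest subgroup. That intercept and the coefficient matrix are bounded. Hence each neighbor of $i$ has $|x_{i'}|+|e_{i'}|\ge c\sqrt{t_n}$ for a fixed $c>0$. This contradicts Lemma 4 with $\tau\in(c^2t_n/2,c^2t_n]$. $\square$

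**Proof of Theorem 3.** Call a measure *$L$-split* if, for every measure with a density in some total variation neighborhood of it, all optimal configurations have at least $L$ clusters.

Choose linearly independent unit vectors $v_1,\dots,v_{q-1}$ in $\mathbb R^{q-1}\times\{0\}$ with negative pairwise inner products. All but one of the vertices of a centered regular simplex will do. Put
$$P_j=\{z:\langle v_i,z\rangle>0\text{ for all }i>j\},\qquad 0\le j\le q-1.$$
We construct sums $\Lambda_j$ of $j+1$ weighted normal laws such that $\Lambda_j|_{P_j}$ is $L$-split.

*The tube.* Take a large integer $N$ and put $\tau=16/N$. Let $\Lambda_0$ be the multiple of $N(-b\sum_iv_i,I_q)$ with $\Lambda_0(P_0)=\tau$. Conditionally on $P_0$, the last coordinate is standard normal. The other coordinates $z'$ have density proportional to $\exp(-b\sum_i\langle v_i,z'\rangle-|z'|^2/2)$, on a cone where $\sum_i\langle v_i,z'\rangle\ge c|z'|$ for some $c>0$. For large $b$, their second moment is at most $N^{-2}$.

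Let $\zeta$ be within $\tau^2$ of $\Lambda_0|_{P_0}$ in total variation. The common part of the two measures has mass at least $\tau/2$ in $\{|z_q|\le1\}$. Cutting it into $N$ slabs of equal width gives
$$G(\zeta)\ge\tau^2/(4N)-2\tau/N^2=\tau^3/128 .$$

An optimal cluster lies in a ball of radius $\sqrt{2\pi_k}$, and the standard normal density is below $1/2$. So $\pi_k\le\tau^2+\tau\sqrt{2\pi_k}$, which gives $\pi_k\le4\tau^2$. Each cluster thus contributes at most $16\tau^4$ to the value. There are at least $1/(2048\tau)$ clusters, and this exceeds $L$ for large $N$.

*The heavy subgroups.* Given $\Lambda_{j-1}$, let $\rho_R=(R^2/2)N(-Rv_j,I_q)$. Since $\langle v_i,-v_j\rangle>0$ for $i>j$, we have $\rho_R(P_j^c)\to0$ as $R\to\infty$.

Suppose $(\Lambda_{j-1}+\rho_R)|_{P_j}$ fails to be $L$-split for arbitrarily large $R$. Then there are measures $\zeta_R$ within $1/R$ of it that have optimal configurations with fewer than $L$ clusters. Remove the largest cluster. The others form an optimal configuration for the remaining measure. By Lemma 2 with $\nu=\Lambda_{j-1}|_{P_j}$, that measure converges to $\Lambda_{j-1}|_{P_{j-1}}$, a contradiction. So we may take $\Lambda_j=\Lambda_{j-1}+\rho_R$ with $R$ large.

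As $P_{q-1}=\mathbb R^q$, the $q$-component measure $\Lambda_{q-1}$ is $L$-split. It remains so after adding $K-q$ components of small enough mass. Write the result as $t\mu$, with $\mu$ a probability measure. If $\hat n_L/n\to0$ along a sequence of fits, Proposition 1(ii) would give an optimal configuration with fewer than $L$ clusters. $\square$

**Proof of Theorem 4.** The first assertion is Theorem 2. For the second, put $V=\max_j\operatorname{tr}\Sigma_j$ and $t=5V/w$, and take an optimal configuration for $t\mu$.

The ball of radius $\sqrt{2V}$ about $m_j$ has mass at least $tw/2>2V$. By Lemma 1(d), $u$ cannot vanish on it, so it meets a ball $\{g_k>0\}$. The latter has radius at most $\sqrt{2t}$. Since $2\sqrt{2t}+2\sqrt{2V}<10\sqrt{V/w}$, different $j$ require different $k$. Thus there are at least $K$ clusters. At $t_n=t$, Proposition 1(ii) gives $\liminf\hat n_K/n>0$ almost surely. $\square$

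## Appendix B: Auxiliary lemmas and their proofs

A *ball family* is an at most countable family of pairs $(c_k,s_k)$ with $s_k>0$ and $\sum_ks_k^2<\infty$. Define $g_k$ and $u$ as in Appendix A, and put
$$D_\nu=\int u\,d\nu-\sum_ks_k^2/4.$$
The cells below are truncated power cells, as in entropy-constrained quantization (Chou, Lookabaugh and Gray, 1989). The proof of part (e) follows the Gram matrix argument used for spherical codes (Rankin, 1955).

**Lemma 1.** *(a) $G(\nu)=\sup D_\nu$, and finite ball families suffice for the supremum. The family $(c_k,2\pi_k)$ of an optimal configuration attains it. If any family attains it, then its numbers $s_k/2$ are the masses of an optimal configuration.*

*Every optimal configuration also has the following properties.*

*(b) $|c_k-c_l|^2\ge s_k+s_l$ for $k\ne l$, and $\nu_k=\nu|_{S_k}$.*

*(c) If $\nu_k$ is a sum of pieces with masses $\alpha_j\pi_k$ and means $b_j$, then $\sum_j\alpha_j|b_j-c_k|^2\le(s_k/2)(1-\sum_j\alpha_j^2)$.*

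*(d) $\nu\{z:|z-c|^2+u(z)\le x\}\le x$ for all $c\in\mathbb R^q$ and $x>0$.*

*(e) $\sum_k\phi_k(z)\le1$ for all $z$.*

**Proof.** (a) Given a ball family, assign each point with $u>0$ to the first index with $g_k=u$. If the resulting cells $S_k'$ have masses $\pi_k$, then
$$D_\nu=\sum_k\Big\{\pi_k^2-\int_{S_k'}|z-c_k|^2\,d\nu\Big\}-\sum_k(\pi_k-s_k/2)^2.\tag{B.1}$$
The first sum is at most $G(\nu)$. Conversely, the family of a configuration satisfies
$$D_\nu\ge\sum_k\int g_k\,d\nu_k-\sum_k\pi_k^2=\sum_k(\pi_k^2-W_k).\tag{B.2}$$
These two displays and monotone convergence prove (a).

(b) Merging clusters $k$ and $l$ changes the value by $2\pi_k\pi_l-\pi_k\pi_l|c_k-c_l|^2/(\pi_k+\pi_l)$, which must be nonpositive. Equality in (B.2) forces $\nu_k$ to be concentrated on $S_k$, and $\nu-\sum_k\nu_k$ on $\{u=0\}$. The sets $\{g_k=g_l\}$ and $\{g_k=0\}$ are null, so $\nu_k=\nu|_{S_k}$.

(c) Replacing the cluster by its pieces cannot increase the value.

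(d) Adding the ball $(c,2x)$ changes $D_\nu$ by $\int(2x-|z-c|^2-u)_+\,d\nu-x^2$, which must be nonpositive. The integrand is at least $x$ on the set in question.

(e) Take finitely many indices with $\phi_k=\phi_k(z)>0$, and put $d_k=c_k-z$. By (b),
$$\langle d_k,d_l\rangle\le s_k1_{\{k=l\}}-(s_k\phi_k+s_l\phi_l)/2.$$
Hence $0\le|\sum_kd_k/s_k|^2\le(\sum_k1/s_k)(1-\sum_k\phi_k)$. $\square$

**Lemma 2.** *Let $v$ be a unit vector and $\rho_R=(R^2/2)N(-Rv,I_q)$. Let $\nu$ and $\zeta_R$ be finite measures with densities, such that $\zeta_R-\nu-\rho_R\to0$ in total variation as $R\to\infty$. If $\nu_1$ is the largest cluster of an optimal configuration for $\zeta_R$, then $\zeta_R-\nu_1\to\nu|_{\{\langle v,z\rangle>0\}}$ in total variation.*

**Proof.** The total mass is $\Pi=R^2/2+O(1)$. The single cluster $\min(\zeta_R,\rho_R)$ has value $R^4/4-O(R^2)$, while the optimal value is at most $\pi_1\Pi-W_1$. Hence $\pi_1=R^2/2+O(1)$ and $W_1=O(R^2)$, and the other clusters have total mass $O(1)$.

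Thus $\nu_1$ is within $O(1)$ of $\rho_R$ in total variation, and the bound on $W_1$ gives $|c_1+Rv|=O(1)$. Also $\{g_1>C\}\subset S_1\subset\{g_1\ge0\}$ for a constant $C$. For large $R$, the cell $S_1$ therefore lies between the balls of radii $R/2$ and $2R$ about $-Rv$. It follows that $\rho_R(S_1^c)\to0$ and
$$\pi_1(c_1+Rv)=\int_{S_1}(z+Rv)\,d\zeta_R=O(R).$$

So $c_1=-Rv+O(1/R)$, and $g_1(z)=-2R\langle v,z\rangle+O(1)$ for each fixed $z$. The indicator of $S_1$ converges almost everywhere to that of $\{\langle v,z\rangle<0\}$. Dominated convergence completes the proof. $\square$

From now on, $z_i=y_i-B^\top x_i$ denotes a residual.

**Lemma 3.** *The minimum in (1) is attained, and every fit has the following properties.*

*(a) $|z_i-a_i|^2\le2t_nN_i/n\le2t_n$.*

*(b) Suppose a closed ball of radius $\lambda/4$ contains the intercepts of exactly $N$ subjects, and $N'$ other subjects have intercepts within $\gamma\lambda$ of it. If $N>4N'+4\sqrt{2\kappa n}$, then the $N$ intercepts coincide.*

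*(c) Let $0<\varepsilon\le1$ and $n>16\gamma^2/(\kappa\varepsilon^2)$. The intercept of a subgroup of size at least $\varepsilon n$ is at distance at least $\varepsilon\sqrt{t_n}/4>\gamma\lambda$ from every other fitted intercept.*

**Proof.** Take a minimizing sequence with a fixed set of neighboring pairs. Let $\Pi$ project onto the span of the vectors $x_i-x_{i'}$ over these pairs. The displacements $z_i-a_i$ are bounded, and hence so is $\Pi B$. Replace $B$ by $\Pi B$ and keep the displacements. Distances between neighbors do not change, and the other pairs already paid the maximal penalty. This gives a bounded minimizing sequence, so the minimum is attained.

(a) Resetting $a_i$ to $z_i$ saves $|z_i-a_i|^2/2$ and costs at most $\kappa\lambda^2N_i$.

(b) Suppose the intercepts in the ball have diameter $d>0$, attained at $a$ and $a'$. Put $v=(a'-a)/d$. Then $0\le\langle a_i-a,v\rangle\le d$ for each $a_i$ in the ball.

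Let $\bar z$ be the mean residual of the subgroup at $a$. Stationarity under translation of this subgroup gives
$$\sum_{i:a_i\ne a}p_\lambda'(|a_i-a|)\frac{a_i-a}{|a_i-a|}=a-\bar z .$$
Take the inner product with $v$ and use (a). Summing over intercepts in the ball, we get
$$\frac\lambda{2d}\sum_i\langle a_i-a,v\rangle\le\lambda N'+\sqrt{2t_n}.$$
Adding the corresponding inequality at $a'$ gives $\lambda N/2\le2\lambda N'+2\lambda\sqrt{2\kappa n}$, a contradiction.

(c) Consider two subgroups with sizes $N,N'$, intercepts $a,a'$ at distance $d$, and mean residuals $\bar z,\bar z'$. Moving either subgroup to the intercept of the other cannot decrease (1). Divide these two inequalities by $N$ and $N'$ respectively and add them. The penalties involving other subjects cancel, leaving
$$(N+N')p_\lambda(d)\le\langle\bar z-\bar z',a-a'\rangle\le d(d+2\sqrt{2t_n}).$$
By concavity, $p_\lambda(d)\ge(t_n/n)\min\{1,d/(\gamma\lambda)\}$. If $N\ge\varepsilon n$ and $d<\varepsilon\sqrt{t_n}/4$, we obtain $\varepsilon\sqrt{t_n}\le4\max(d,\gamma\lambda)$, which is false. $\square$

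**Lemma 4.** *Assume normal components and Condition 3. For every $L$ there is $\varepsilon_L>0$ such that the following holds with probability tending to one. For all $\tau\in\{1,2,4,\dots\}$, all $B$ of rank at most $r$ and all $M<N\le\varepsilon_Ln$, no ball of radius $L\sqrt{\tau N/n}$ contains the residuals of $N$ subjects with $|x_i|+|e_i|\ge\sqrt\tau-1$.*

**Proof.** Put $d=q-r$. If $N$ residuals lie in a ball of radius $\varrho$, the responses lie within $\varrho$ of an affine subspace of dimension at most $r$. Project the responses onto it. Among the projections, choose a simplex of maximal volume in their affine hull. All barycentric coordinates then have absolute value at most one. Hence all $N$ responses lie within $(r+2)\varrho$ of the affine hull of some $r+1$ of them.

For any fixed affine subspace $F$ of dimension at most $r$,
$$\Pr\{\operatorname{dist}(y,F)\le\varrho,\ |x|+|e|\ge\sqrt\tau-1\}\le C\tau^{-q}\varrho^{d}.$$
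To see this, note that given $x$ the first event has probability at most $C\varrho^d$, and that $\Pr\{|x|\ge(\sqrt\tau-1)/2\}\le C\tau^{-q}$. Where $|e|\ge(\sqrt\tau-1)/2$, the density of $\mu_j$ is at most $Ce^{-c\tau}$ times that of $N(m_j,2\Sigma_j)$.

Condition on the $r+1$ chosen subjects and take a union bound. For given $\tau$ and $N$, the failure probability is at most
$$\binom nNN^{r+1}\big\{C_L\tau^{-q}(\tau N/n)^{d/2}\big\}^{N-r-1}\le\tau^{-1}(C_L')^N(N/n)^{d(N-r-1)/2-N}.$$
For $N>M$, the last exponent is at least $\eta N$ for a fixed $\eta>0$. Choose $\varepsilon_L$ with $C_L'\varepsilon_L^\eta\le1/2$. The sum over $\tau$ and $N$ tends to zero by dominated convergence. $\square$

**Proof of Proposition 1.** Work on the almost sure event that the empirical law of $(x_i,e_i)$ converges weakly to its population law and $n^{-1}\sum_i|e_i|^2$ is bounded. For the given fits, write $H_n=B-B^*$ and $\chi_{ii'}=1-p_\lambda(|a_i-a_{i'}|)/(\kappa\lambda^2)$. Minimizing (1) is equivalent to maximizing
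$$J_n=\frac{t_n^2}{n^2}\sum_{i,i'}\chi_{ii'}-\frac{t_n}n\sum_i|z_i-a_i|^2 .$$

The law of $(x,e)$ gives no mass to hyperplanes. By tightness and the portmanteau theorem, any slabs of vanishing width contain $o(n)$ observations. Residuals in a ball of radius $\varrho_n$ correspond to observations in a slab of half-width $\varrho_n/(1+\|H_n\|_{\rm op}^2)^{1/2}$. Therefore
$$\text{balls of radius }o(1+\|H_n\|_{\rm op})\text{ contain }o(n)\text{ residuals.}\tag{B.3}$$
The neighbors of $i$ have residuals within $\sqrt{2t_n}+\gamma\lambda$ of $a_i$. This proves (i).

(ii) Take a finite ball family and $B=B^*$. Set $a_i=c_k$ when $e_i$ is in cell $k$, and $a_i=e_i$ otherwise. Identity (B.1) also holds for $t_n$ times the empirical law of the $e_i$. Since $u$ is bounded and continuous, it shows that the fits satisfy
$$\liminf J_n\ge G(t\mu).\tag{B.4}$$

If $\|H_n\|_{\rm op}\to\infty$ along a subsequence, then $\max_iN_i=o(n)$ by (B.3). In that case $G(t\mu)=0$, and (ii) holds with the empty configuration.

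Otherwise, pass to a subsequence on which $H_n\to H$ and the empirical law of $(z_i,a_i)$ converges to the law of a pair $(Z,A)$. This is possible by Lemma 3(a), which also gives $n^{-1}\sum_i|z_i-a_i|^2\to E|Z-A|^2$. The law $\mu_H$ of $Z$ is that of $e-H^\top x$.

Let the atoms of $A$ have probabilities $\bar\pi_k$. For any $\delta_n\to0$, the portmanteau theorem gives
$$\limsup n^{-2}\#\{(i,i'):|a_i-a_{i'}|\le\delta_n\}\le\sum_k\bar\pi_k^2.\tag{B.5}$$
The measures $t\Pr(Z\in\cdot\,,A=c)$, over atoms $c$, form a configuration for $t\mu_H$. Hence
$$\limsup J_n\le\sum_k(t\bar\pi_k)^2-tE|Z-A|^2\le G(t\mu_H)\le G(t\mu).$$
The last inequality holds because $D_{t\mu_H}$ of a family is the average of $D_{t\mu}$ over its translates by $H^\top x$.

By (B.4), equality holds throughout. So the configuration is optimal for $t\mu_H$, and some translate of its ball family attains $G(t\mu)$. By Lemma 1(a), the numbers $t\bar\pi_k$ are the masses of an optimal configuration for $t\mu$. We also obtain $n^{-2}\sum\chi_{ii'}\to\sum_k\bar\pi_k^2$.

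Fix an atom $c$ with probability $\bar\pi$. Choose $\delta_n\to0$ so slowly that $I_n=\{i:|a_i-c|\le\delta_n\}$ has $(\bar\pi+o(1))n$ members. Applying (B.5) at distance $2\delta_n+\gamma\lambda$ gives
$$\sum_{i,i'\in I_n}(1-\chi_{ii'})=o(n^2).$$
Now $1-\chi_{ii'}\ge1/(4\gamma)$ when $|a_i-a_{i'}|>\lambda/4$. So all but $o(n)$ of these intercepts lie within $\lambda/4$ of one of them. No shrinking neighborhood of $c$ contains more than $(\bar\pi+o(1))n$ intercepts. Lemma 3(b) therefore gives a fitted subgroup of size $(\bar\pi+o(1))n$ whose intercept tends to $c$.

Conversely, suppose $\liminf N_{i_n}/n>0$. By tightness, $a_{i_n}$ converges along a subsequence, and its limit is an atom. By Lemma 3(c), $i_n$ eventually belongs to the subgroup of that atom. Thus subgroups of size proportional to $n$ correspond one to one with atoms, which proves (ii).

(iii) Comparison with $B=B^*$ and all $a_i=0$ gives
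$$\frac{t_n}{n^2}\sum_{i,i'}(1-\chi_{ii'})+\frac1n\sum_i|z_i-a_i|^2=O(1).$$
As above, Lemma 3(b) yields a subgroup of size $n-o(n)$. By Lemma 3(c) it has no outside neighbors, so the first term gives $n-\hat n_1=O(n/t_n)$. By the second term, at least half of the residuals lie in a ball of bounded radius about its intercept. Then $H_n$ is bounded by (B.3), and the intercept is bounded by tightness. $\square$
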